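\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\abs}{abs}

\begin{document}

\title{On trajectories with infinitely many switchings of differential inclusions arising from discontinuous systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper is concerned with the differential inclusion obtained from a linear system when each of its $m$ relay controls, proportional to the $\ell_1$ norm of the state, is replaced by a segment. The known variational methods for this inclusion look for a piecewise smooth trajectory whose coordinates change sign finitely many times. It is shown that this restriction is harmless for one control and may lose the solution for two. For $m=1$ every reachable point is reached by a piecewise analytic bang-bang trajectory, with a number of switchings that grows at most linearly in time. For $m=2$ and every sufficiently large dimension a boundary value problem without state constraints is constructed which has exactly one solution, and this solution switches infinitely many times. The effect is due to the nonsmoothness of the norm: for any $m$, in the absence of state constraints, two points joined by a trajectory with a finite sign pattern are also joined by a piecewise analytic one.
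\end{abstract}

\section{Introduction}

A standard way to create a sliding mode in a linear system is to use relay controls whose amplitude is proportional to the norm $|x|=\sum_i|x_i|$ of the state \citep{Utkin}. Where a relay is discontinuous, its output is replaced by the segment between its limit values \citep{Filippov}. This leads to the differential inclusion
\begin{equation}\label{inc}
\dot x_i\in A_ix+[-\overline a_i,\overline a_i]\,|x|,\quad i=\overline{1,m},\qquad
\dot x_i=A_ix,\quad i=\overline{m+1,n},
\end{equation}
where $A_i$ are the rows of a constant matrix $A$ and $\overline a_i>0$ are the gain factors. One may also read \eqref{inc} as a linear interval system: the entries of the $i$-th row, $i=\overline{1,m}$, vary in time independently of each other within the distance $\overline a_i$ of their nominal values.

\citet{Fom22} reduced the boundary value problem for \eqref{inc} to the minimization of a residual functional and obtained minimum conditions for it. A descent method was then developed in \citet{Fom23}. Both works seek a trajectory with a piecewise continuous derivative. Absolutely continuous trajectories are mentioned as the more natural class, and the narrower one is chosen for practical reasons \citep[Remark~4]{Fom22}. The differentiability theorems further assume that the coordinates have only isolated zeros, or that their signs are constant on finitely many intervals \citep[Theorems~5.1 and~6.1]{Fom22}. So one has to know whether a solvable problem always has a solution of this kind.

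For linear systems with constant polyhedral bounds on the controls finitely many switchings suffice, and \citet{Sus79} extended this fact to a class of analytic single-input systems. In general it fails, as the example of \citet{Fuller} shows. The accumulation of switchings, called chattering, is studied in depth in \citet{Kupka} and \citet{ZB}. It can also be caused by a state constraint \citep{Robbins}. Among recent works, \citet{LZ} find chattering geodesics of polyhedral Finsler and sub-Finsler structures, and \citet{Ivanov} studies chattering for differential inclusions, with an application to linear-quadratic problems.

These results do not answer the question for \eqref{inc}. Fuller's problem becomes a bilinear system if monomials are added as new coordinates, but a single control then enters several entries of the matrix at once, so this is not an interval system. Besides, Fuller's trajectory chatters in order to \emph{minimize} a convex function of the state. In \eqref{inc} the only nonlinearity is $|x|$, and a larger value of $|x|$ can only enlarge the set of velocities.

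The aim of this paper is to show that chattering nevertheless occurs, and to find the least number of controls for which it does. For $m=1$ every solvable boundary value problem has a piecewise analytic solution (section~\ref{s5}). For $m=2$ and all sufficiently large $n$ we give a matrix $A$ and prove that, for a short time interval and a suitable initial point, the largest terminal value of one coordinate is attained by exactly one trajectory. This trajectory has infinitely many switchings and sign changes (sections~\ref{s6} and~\ref{s7}). We know of no earlier example of this kind for interval systems. The sign changes cannot be dispensed with in such an example, whatever $m$ is (section~\ref{s4}).

The example imitates the \emph{maximization} of $\int_0^T(T-t)^k|y|\,dt$ subject to $|y^{(3)}|\leqslant1$. For large $k$ only the near future matters, so the best control is close to the greedy law $y^{(3)}=\sign y$. This equation has oscillating solutions that arrive at zero in finite time; they are the time reversal of the classical instability of third order relay systems \citep{Anosov}. We arrange that the arrival takes place exactly when the weight vanishes. The main work is to prove that the resulting extremal is the unique global maximizer of a nonconvex problem.

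\section{Basic definitions and notations}

The vectors $\mathbf e_i$, $i=\overline{1,n}$, form the standard basis of $R^n$, $\langle\cdot,\cdot\rangle$ is the scalar product, $E$ is the identity matrix, and a prime denotes transposition. By $\|A\|$ we denote the matrix norm induced by $|\cdot|$. The operations $\sign$ and $\abs$ act on vectors coordinatewise, with $\sign0=0$. As in \citet{Fom22}, $P_n[0,T]$ stands for the bounded vector-functions with finitely many points of discontinuity.

A solution of \eqref{inc} is an absolutely continuous vector-function satisfying it almost everywhere. Equivalently,
\begin{equation}\label{ctrl}
\dot x=Ax+|x|\sum_{i=1}^m\overline a_iu_i(t)\,\mathbf e_i
\end{equation}
with measurable controls $|u_i|\leqslant1$. Put $M=\|A\|+\sum_i\overline a_i$. Then $|\dot x|\leqslant M|x|$, so a solution is either identically zero or never zero. The right-hand side of \eqref{inc} is continuous and has convex compact values. Hence the solutions on $[0,T]$ with a given initial point form a compact set in the uniform norm \citep{Filippov}.

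\begin{definition}
A continuous vector-function $x$ has a \emph{finite sign pattern} if $[0,T]$ splits into finitely many intervals inside each of which $\sign x(t)$ is constant. It is \emph{piecewise analytic} if $[0,T]$ splits into finitely many closed intervals on each of which $x$ coincides with a function analytic in a neighborhood of that interval.
\end{definition}

A piecewise analytic function has a finite sign pattern, and its derivative belongs to $P_n[0,T]$.

\section{Statement of the problem}

Consider inclusion \eqref{inc} on $[0,T]$ with the boundary conditions
\begin{equation}\label{bc}
x(0)=x_0,\qquad x_j(T)=x_{Tj},\quad j\in J\subset\{1,\dots,n\}.
\end{equation}
We exclude the trivial case $x_0=0$. In \citet{Fom22} the trajectory must in addition lie on the intersection of $m$ hyperplanes,
\begin{equation}\label{surf}
Cx(t)=b,\quad t\in[0,T].
\end{equation}
Some entries of $C$ and $b$ may be unknown there. We regard them as given; this is enough both for the positive results and for the counterexample. Let $F_i(x)$ be the right-hand sides in \eqref{inc} and let $x(t)=x_0+\int_0^tz$. The functional minimized in that work is
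\begin{equation}\label{func}
I(z)=\frac12\int_0^T\Big(\sum_{i=1}^n\mathrm{dist}^2\big(z_i,F_i(x)\big)+\sum_{i=1}^m(C_ix-b_i)^2\Big)dt+\frac12\sum_{j\in J}\big(x_j(T)-x_{Tj}\big)^2 .
\end{equation}
It is continuous on $L^2_n[0,T]$ and vanishes exactly at the derivatives of solutions of \eqref{inc}, \eqref{bc}, \eqref{surf}.

Our problem is as follows. Suppose that a solution exists. Must there be a solution with the derivative in $P_n[0,T]$, or one with a finite sign pattern?

\begin{remark}\label{r1}
If the first $m$ columns of $C$ are linearly independent, then differentiation of \eqref{surf} expresses $\dot x$ linearly through $x$, and the solution is analytic. The question therefore concerns the inclusion without a surface, and the degenerate surfaces which leave some freedom to the controls.
\end{remark}

\section{Reduction to a convex problem}\label{s4}

The first lemma is a case of the known absence of Zeno behavior in continuous piecewise linear systems \citep{Sus82,CPS}. We include a short proof.

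\begin{lemma}\label{zeno}
Let $G$ and $H$ be constant matrices. Every solution of $\dot q=Gq+H\abs(q)$ is piecewise analytic on every compact interval.
\end{lemma}

\begin{proof}
Define the sign of a formal power series $f$ in $t$ as the sign of its first nonzero coefficient, and put $\abs(f)=(\sign f)f$. If two series agree modulo $t^j$, then so do their absolute values. Hence each Picard iteration fixes one more coefficient, and the equation has a formal solution with the constant term $q(0)$.

Let $S$ be the diagonal matrix of the signs of its coordinates. The formal solution satisfies $\dot q=(G+HS)q$, so it is the Taylor series of $e^{(G+HS)t}q(0)$. For small $t>0$ this function has the signs given by $S$. It therefore solves the original equation and, by uniqueness, coincides with $q(t)$. The same argument applies on both sides of every time moment, and compactness completes the proof.
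\end{proof}

Let $x^*$ be a solution of \eqref{inc} with $x^*(0)=x_0$, and put $\sigma(t)=\sign x^*(t)$. Consider the system
\begin{equation}\label{conv}
\dot x=Ax+\langle\sigma(t),x\rangle\sum_{i=1}^m\overline a_iu_i(t)\,\mathbf e_i,\qquad |u_i|\leqslant1,\qquad x(0)=x_0 .
\end{equation}

\begin{lemma}\label{convex}
Let $MT\leqslant1/4$. All trajectories of \eqref{conv} solve \eqref{inc} and satisfy $\langle\sigma,x\rangle>0$. They form a convex compact set containing $x^*$.
\end{lemma}

\begin{proof}
Since $|\langle\sigma,x\rangle|\leqslant|x|$ and $\langle\sigma,x^*\rangle=|x^*|$, the trajectories solve \eqref{inc} and $x^*$ is among them. Each of them satisfies $|x(t)-x_0|\leqslant(e^{1/4}-1)|x_0|<|x_0|/3$. Therefore $\langle\sigma,x\rangle\geqslant|x^*|-|x-x^*|>0$. So the set of trajectories is described by the initial condition, the equations $\dot x_i=A_ix$, $i>m$, and the convex inequalities $|\dot x_i-A_ix|\leqslant\overline a_i\langle\sigma,x\rangle$, $i\leqslant m$. In integral form these relations are preserved by uniform limits.
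\end{proof}

Let $X(t)$ be the set of values of these trajectories at the time $t$. Suppose that $\hat u$ is a control and
\begin{equation}\label{adj}
\dot p=-A'p-\sigma\sum_{i=1}^m\overline a_i\hat u_ip_i .
\end{equation}
Then along the trajectory of \eqref{conv} with any control $u$ one has
\begin{equation}\label{pair}
\frac d{dt}\langle p,x\rangle=\langle\sigma,x\rangle\sum_{i=1}^m\overline a_ip_i(u_i-\hat u_i).
\end{equation}

\begin{theorem}\label{th:sign}
Let $m$ be arbitrary. If a solution of \eqref{inc} has a finite sign pattern, then \eqref{inc} has a piecewise analytic solution with the same endpoints.
\end{theorem}

\begin{proof}
After subdividing the interval we may assume that $MT\leqslant1/4$ and that $\sigma$ is constant. Every point of $X(T)$ is a finite convex combination of extreme points. By Lemma~\ref{convex} it is enough to reach an extreme point by a piecewise analytic trajectory of \eqref{conv}. Passing successively to faces of smaller dimension, one finds vectors $\lambda^1,\dots,\lambda^r$ such that this point is the unique lexicographic maximizer of $(\langle\lambda^1,\cdot\rangle,\dots,\langle\lambda^r,\cdot\rangle)$ on $X(T)$.

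We assign the values of $\hat u$ in $r$ stages, ignoring finite sets of time moments. Before stage $l$ the segment $[0,T]$ is split into finitely many intervals, on each of which every $\hat u_i$ is either a constant $\pm1$ or not yet assigned. Initially nothing is assigned. Solve \eqref{adj} backwards from $p^l(T)=\lambda^l$, writing $|p_i|$ for $\hat u_ip_i$ wherever $\hat u_i$ is not assigned. By Lemma~\ref{zeno} the function $p^l$ is piecewise analytic. Put $\hat u_i=\sign p_i^l$ wherever $\hat u_i$ is not assigned and $p_i^l\ne0$. After the last stage set all the remaining values equal to $1$.

Each $p^l$ now solves \eqref{adj} with the resulting piecewise constant control $\hat u$. The first nonzero number among $\hat u_ip_i^1,\dots,\hat u_ip_i^r$, if there is one, is positive. Since $u_i-\hat u_i=-\hat u_i(1-\hat u_iu_i)$, formula \eqref{pair} shows that the derivative of the vector $(\langle p^l,x\rangle)_{l=1}^r$ is lexicographically nonpositive. The same is then true of its integral. For $u=\hat u$ this derivative is zero. So the trajectory with the control $\hat u$ ends at the chosen extreme point. It solves a linear equation with piecewise constant coefficients and is thus piecewise analytic.
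\end{proof}

\section{Finiteness of the number of switchings in a particular case}\label{s5}

For one control no assumption on the signs is needed. The proof follows the scheme of \citet{Sus79}. His theorem requires analytic vector fields, so we use Lemma~\ref{convex} in place of the smooth maximum principle.

\begin{theorem}\label{th:one}
Let $m=1$. For every solution of \eqref{inc} there is a piecewise analytic solution with the same endpoints whose control takes the values $\pm1$ and has at most $(n+1)\lceil4\sqrt n\,MT\rceil$ intervals of constancy.
\end{theorem}

\begin{proof}
It suffices to obtain $n+1$ intervals when $\sqrt n\,MT\leqslant1/4$. Piecewise analyticity will then follow from Lemma~\ref{zeno}.

Let $\overline x$ be the solution with $u_1\equiv1$ that has the required value at the time $T$. By compactness there is a least time $t_*$ at which some solution $x^*$ starting from $x_0$ meets $\overline x$. If $t_*=0$, there is nothing to prove. Let $t_*>0$. We shall show that the control $u_1^*$ of $x^*$ equals $\pm1$ and has at most $n$ intervals of constancy on $[0,t_*]$. The required solution then follows $x^*$ up to $t_*$ and $\overline x$ afterwards.

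Apply Lemma~\ref{convex} to $x^*$. Let $\mathcal L$ be the span of the vectors $A^j\mathbf e_1$, $j\geqslant0$, and let $\ell=\dim\mathcal L$. Both $X(t)$ and $\overline x(t)$ lie in the affine space $e^{At}x_0+\mathcal L$. Suppose that $x^*(t_*)$ is interior to $X(t_*)$ in this space. Then it is interior to a simplex whose vertices are the values of $\ell+1$ trajectories of \eqref{conv}. By continuity and convexity $\overline x(t)\in X(t)$ for some $t<t_*$, which contradicts the choice of $t_*$.

Hence $x^*(t_*)$ maximizes $\langle\lambda,\cdot\rangle$ on $X(t_*)$ for some nonzero $\lambda\in\mathcal L$. Let
\[
\dot p=-A'p-\overline a_1|p_1|\sigma,\qquad p(t_*)=\lambda .
\]
This is \eqref{adj} with $\hat u_1=\sign p_1$. By \eqref{pair} and maximality, $u_1^*=\sign p_1$ almost everywhere on the set $p_1\neq0$. It remains to prove that $p_1$ has at most $\ell-1$ zeros.

Orthonormalize $\mathbf e_1,A\mathbf e_1,\dots,A^{\ell-1}\mathbf e_1$ to get a basis $\mathbf f_1=\mathbf e_1,\dots,\mathbf f_\ell$, and put $q_j=\langle p,\mathbf f_j\rangle$. Then $q_1=p_1$, $q(t_*)\ne0$ and
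\[
\dot q_j=-\langle p,A\mathbf f_j\rangle-\overline a_1\hat u_1\langle\sigma,\mathbf f_j\rangle q_1 .
\]
Write this as $\dot q=H(t)q$. The entries $H_{j,j+1}$ are nonzero constants, the entries above them vanish, and the spectral norm of $H$ is at most $\sqrt n\,M$. So the fundamental matrix $\Phi$ with $\Phi(0)=E$ differs from $E$ by less than $1$ in this norm, and its leading principal minors do not vanish.

Factor $\Phi=\Lambda U$, where $\Lambda$ is lower triangular with unit diagonal and $U$ is upper triangular. Both factors are Lipschitz continuous, and
\[
\dot UU^{-1}=\Lambda^{-1}H\Lambda-\Lambda^{-1}\dot\Lambda .
\]
The left-hand side is upper triangular, while above the diagonal the right-hand side coincides with $H$. Therefore $\omega=\Lambda^{-1}q=Uq(0)$ satisfies
\[
\dot\omega_j=\delta_j(t)\omega_j+H_{j,j+1}\omega_{j+1},\quad j<\ell,\qquad \dot\omega_\ell=\delta_\ell(t)\omega_\ell,
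\]
with bounded $\delta_j$, and $\omega_1=p_1$. The last component of $\omega$ that is not identically zero has no zeros. By Rolle's theorem applied to $\omega_j\exp(-\int\delta_j)$, each preceding component has at most one zero more than the next one. This gives the required bound.
\end{proof}

\begin{corollary}\label{cor:one}
If $m=1$ and problem \eqref{inc}, \eqref{bc}, \eqref{surf} has a solution, then it has a piecewise analytic solution.
\end{corollary}

\begin{proof}
If $CA^j\mathbf e_1=0$ for all $j$, then $Cx(t)=Ce^{At}x_0$ for every control, and Theorem~\ref{th:one} applies. Otherwise take the least $j$ with $CA^j\mathbf e_1\ne0$. Differentiating \eqref{surf} $j+1$ times gives $CA^{j+1}x+CA^j\mathbf e_1(\dot x_1-A_1x)=0$. So the given solution satisfies a linear system with constant coefficients.
\end{proof}

\section{An extremal with infinitely many switchings in a more general case}\label{s6}

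{\bf Example.} Let $m=2$, $k\geqslant4$, $n=k+5$, and denote $\kappa=x_3+x_5+x_6+\dots+x_n$. Consider the inclusion
\begin{equation}\label{ex}
\begin{gathered}
\dot x_1\in[-1,1]\,|x|,\qquad \dot x_2\in-x_1-x_2-\kappa+[-1,1]\,|x|,\\
\dot x_3=x_1-\kappa,\qquad \dot x_4=x_3-\frac\kappa2,\qquad \dot x_5=\kappa-x_1-x_2+\sum_{i=6}^{n-1}x_i,\\
\dot x_6=x_2,\qquad \dot x_{i+1}=-x_i,\quad i=\overline{6,n-1}.
\end{gathered}
\end{equation}
The direction of time will be reversed at the end. Until then the state is prescribed at $t=T$, and the quantity to be maximized is $x_n(0)$.

The function $\kappa$ is constant along solutions. Suppose that $\kappa=1/3$ and that all coordinates except $x_4$ are positive. Put $y=x_4$, $\eta=x_2-1/3$ and $R=|x|$. Then $x_3=1/6+\dot y$, $x_1=1/3+\ddot y$, and \eqref{ex} gives
\begin{equation}\label{red}
y^{(3)}=uR,\qquad \dot\eta=|y|-\beta,\qquad R=1+\ddot y+\eta+|y|,
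\end{equation}
where $u=u_1\in[-1,1]$ and $\beta=(1-u_2)R\geqslant0$. Since $x_n^{(k+1)}=(-1)^{k-1}\dot\eta$, Taylor's formula at the point $T$ yields
\begin{equation}\label{pay}
x_n(0)=\mathrm{const}+\frac{\mathcal P}{k!},\qquad \mathcal P=\int_0^Tt^k\dot\eta\,dt,
\end{equation}
where the constant depends only on $T$ and $x(T)$.

The adjoint system for the maximization of $\mathcal P$ has the form
\begin{equation}\label{co}
\begin{gathered}
\dot\psi=\xi+|\psi|,\qquad \ddot\xi=wv,\qquad \psi(0)=\xi(0)=\dot\xi(0)=0,\\
\nu=\int_0^t|\psi|\,ds,\qquad \mu=t^k-\nu,\qquad w=\mu+|\psi| .
\end{gathered}
\end{equation}
We call a solution of \eqref{red}, \eqref{co} an \emph{extremal} if $\beta=0$, $u=-\sign\psi$ and $v=\sign y$ almost everywhere. No maximum principle will be used; the role of these relations is explained by identity \eqref{id} below.

From now on $c$ and $K$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are absolute as well. In particular, none of them depends on $k$ or $T$. We also use the logarithmic time
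\[
\theta=k\ln t .
\]
The first lemma says that $\psi$ repeats a sign change of $v$ after a short delay.

\begin{lemma}\label{lag}
Let $v$ be measurable on $[0,1]$ and $|v|\leqslant1$. The solution of \eqref{co} satisfies
\begin{equation}\label{wb}
t^k/2\leqslant\mu\leqslant w\leqslant2t^k .
\end{equation}
Suppose in addition that $k$ is sufficiently large, $0<r\leqslant1/5$, $\varsigma=\pm1$, and that $v=-\varsigma$ on $(r/2,r)$ and $v=\varsigma$ on $(r,5r)$. Then there is $\tau\in(re^{2/k},re^{3/k})$ such that on $[r,5r]$
\begin{equation}\label{pb}
\sign\psi=\varsigma\sign(t-\tau),\qquad |\psi|\geqslant\frac{t^{k+3}}{10k^3}\min\{1,|\theta-k\ln\tau|\}.
\end{equation}
\end{lemma}

\begin{proof}
System \eqref{co} is a Lipschitz Volterra equation for $\psi$, so its solution is the limit of the Picard iterations started from zero. If $|\psi|\leqslant3k^{-3}t^{k+3}$, then \eqref{wb} holds, and hence $|\dot\xi|\leqslant2k^{-1}t^{k+1}$ and $|\xi|\leqslant2k^{-2}t^{k+2}$. The next iterate is bounded by $(2+3/k)k^{-3}t^{k+3}\leqslant3k^{-3}t^{k+3}$. Thus all these bounds hold for the solution, and $t^{-k}w=1+O(k^{-3})$.

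The functions
\[
\Psi_1=k^3t^{-k-3}\psi,\qquad \Psi_2=k^2t^{-k-2}\xi,\qquad \Psi_3=kt^{-k-1}\dot\xi
\]
are bounded by $3$ for $\theta\in(-\infty,0]$. Since $d/d\theta=(t/k)\,d/dt$, they satisfy
\[
\frac{d\Psi_1}{d\theta}=-\Psi_1+\Psi_2+O(k^{-1}),\quad
\frac{d\Psi_2}{d\theta}=-\Psi_2+\Psi_3+O(k^{-1}),\quad
\frac{d\Psi_3}{d\theta}=-\Psi_3+v+O(k^{-1}).
\]
Regard $v$ as a function of $\theta$ and put $\gamma(\zeta)=\zeta^2e^{-\zeta}/2$. Integrating these equations from $-\infty$, one obtains
\[
\Psi_1=\int_0^\infty\gamma(\zeta)v(\theta-\zeta)\,d\zeta+O(k^{-1}),\qquad
\frac{d\Psi_1}{d\theta}=\int_0^\infty\frac{d\gamma}{d\zeta}\,v(\theta-\zeta)\,d\zeta+O(k^{-1}).
\]

Let $t\in[r,5r]$ and $\vartheta=\theta-k\ln r$. The values of $v$ before the time $r/2$ correspond to $\zeta\geqslant k\ln2$ and contribute $O(k^{-1})$. Therefore $\varsigma\Psi_1$ and its derivative differ by $O(k^{-1})$ from the function
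\[
\Gamma(\vartheta)=1-e^{-\vartheta}(2+2\vartheta+\vartheta^2)
\]
and its derivative $\vartheta^2e^{-\vartheta}$ respectively. The function $\Gamma$ increases, $\Gamma(2)<-0.35$, $\Gamma(3)>0.15$, and its derivative exceeds $0.44$ on $[2,3]$. So for large $k$ we have $\varsigma\Psi_1<-0.1$ when $\vartheta\leqslant2$, $\varsigma\Psi_1>0.1$ when $\vartheta\geqslant3$, and $\varsigma\,d\Psi_1/d\theta>0.1$ in between. This proves \eqref{pb}.
\end{proof}

The second lemma describes one arch of the function $y$. Put $Q=[1/24,1/3]\times[1/3,1]$.

\begin{lemma}\label{arch}
There are absolute constants $\delta,c>0$ with the following property. Let $Y$ have an absolutely continuous second derivative on $[1,5]$, and let
\[
Y(1)=0,\qquad (\dot Y(1),\ddot Y(1))\in Q,\qquad \int_1^5|Y^{(3)}+1|\,dt\leqslant\delta .
\]
Then there is $\rho\in(2,5)$ such that $Y(\rho)=0$, $Y(t)\geqslant c\min\{t-1,\rho-t\}$ on $[1,\rho]$, and
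\[
\big(-\dot Y(\rho)/\rho^2,\ -\ddot Y(\rho)/\rho\big)\in Q .
\]
\end{lemma}

\begin{proof}
Denote $(a,b)=(\dot Y(1),\ddot Y(1))$. First let $Y^{(3)}=-1$. Then $Y(1+s)=s(a+bs/2-s^2/6)$. The second factor is concave, positive at $s=0$ and $s=1$, and negative at $s=4$. So it has exactly one positive root $s$, which is simple and lies in $(1,4)$.

Put $\rho=1+s$. From $a=s^2/6-bs/2>0$ we get $0<b<s/3$. Hence
\[
-\dot Y(\rho)=\frac{s^2}3-\frac{bs}2\in\Big(\frac{s^2}6,\frac{s^2}3\Big),\qquad
-\ddot Y(\rho)=s-b\in\Big(\frac{2s}3,s\Big).
\]
As $1/2<s/\rho<1$, the new pair lies in the interior of $Q$.

In general $Y$ differs from the cubic with the same initial data by $O(\delta)$ in the $C^2$ norm. These cubics form a compact family, and their zeros $1$ and $\rho$ are simple. So all the assertions persist for small $\delta$, with a common constant $c$.
\end{proof}

\begin{lemma}\label{extremal}
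For all sufficiently large $k$ there exist numbers
\[
1\geqslant t_0>t_1>\dots,\qquad 2\leqslant t_{j-1}/t_j\leqslant5,\qquad \tau_j\in[t_je^{2/k},t_je^{3/k}],\quad j\geqslant1,
\]
and an extremal $(y^*,\eta^*,\psi,\xi)$ on $[0,t_0]$ with $y^*=\dot y^*=\ddot y^*=\eta^*=0$ at $t=0$. The function $y^*$ changes sign at each $t_j$, and $\psi$ changes sign at each $\tau_j$, $j\geqslant1$. On $(0,t_0]$ one has
\begin{equation}\label{low}
|y^*|\geqslant ck^{-1}t^3\varrho_1(\theta),\qquad |\psi|\geqslant ck^{-3}t^{k+3}\varrho_2(\theta),
\end{equation}
where
\[
\varrho_1(\theta)=\min\Big\{1,\min_{j\geqslant0}|\theta-k\ln t_j|\Big\},\qquad
\varrho_2(\theta)=\min\Big\{1,\min_{j\geqslant1}|\theta-k\ln\tau_j|\Big\}.
\]
\end{lemma}

\begin{proof}
Let $T_1\leqslant1/5$ be a small absolute constant and let $0<\epsilon<T_1$. Put $v=-1$ on $(0,\epsilon)$, and start \eqref{red} with $\beta=0$ from
\[
y(\epsilon)=\eta(\epsilon)=0,\qquad \dot y(\epsilon)=\epsilon^2/3,\qquad \ddot y(\epsilon)=\epsilon .
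\]
For every control $|u|\leqslant1$ Gronwall's inequality gives $|y|+|\dot y|+|\ddot y|+|\eta|\leqslant Kt$ on $[\epsilon,1]$. Hence $|R-1|\leqslant Kt$.

Call a time moment $r$ \emph{regular with the sign} $\varsigma$ if
\[
y(r)=0,\qquad \varsigma\big(\dot y(r)/r^2,\ \ddot y(r)/r\big)\in Q,\qquad v=-\varsigma\ \text{ on }(r/2,r).
\]
The moment $\epsilon$ is regular with the sign $1$. Suppose that the construction has reached a regular moment $r\leqslant T_1$. On $(r,5r)$ set provisionally $v=\varsigma$, find $\psi$ from \eqref{co}, and then find $y$ and $\eta$ from \eqref{red} with $u=-\sign\psi$. By Lemma~\ref{lag}, $u=-\varsigma$ after the time $re^{3/k}$. Thus the function $Y(t)=\varsigma r^{-3}y(rt)$ satisfies
\[
\int_1^5|Y^{(3)}+1|\,dt\leqslant K(k^{-1}+T_1)\leqslant\delta
\]
if $T_1$ is small and $k$ is large.

Take $\rho$ from Lemma~\ref{arch} and retain the provisional solution on $[r,\rho r]$ only. Inside this interval $v=\sign y$, and the moment $\rho r$ is regular with the sign $-\varsigma$. For $t,s\in[r,5r]$ one has $|t-s|\geqslant r|\ln t-\ln s|$. So on the retained interval
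\begin{equation}\label{yb}
\varsigma y\geqslant ck^{-1}t^3\min\{\theta-k\ln r,\ k\ln(\rho r)-\theta\}.
\end{equation}

Stop at the first regular moment exceeding $T_1$. Denote it by $t_0^\epsilon$, and number the earlier regular moments $t_j^\epsilon$ and the corresponding zeros $\tau_j^\epsilon$ of $\psi$ backwards. By the diagonal process choose a sequence $\epsilon\to0$ along which $t_j^\epsilon\to t_j$ and $\tau_j^\epsilon\to\tau_j$ for every $j$, and the sign of the moment $t_0^\epsilon$ is constant. Then $u$ and $v$ converge boundedly almost everywhere on $(0,t_0)$. By Gronwall's inequality the solutions converge to the solution of \eqref{red}, \eqref{co} with the limit functions $u$, $v$ and zero initial data.

Relations \eqref{pb} and \eqref{yb} pass to the limit. They show that the limit is an extremal with the stated sign changes, and they give \eqref{low}.
\end{proof}

\section{A boundary value problem without piecewise smooth solutions}\label{s7}

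Fix the extremal of Lemma~\ref{extremal}, and let $u^*=-\sign\psi$ and $v=\sign y^*$. Denote by $R^*$ and $\mathcal P^*$ the corresponding values of $R$ and $\mathcal P$. In the next lemma the competing trajectory is not assumed to be close to the extremal.

\begin{lemma}\label{global}
Let $k$ be sufficiently large and $0<T\leqslant t_0$. Let $(y,\eta)$ solve \eqref{red} on $[0,T]$ with $|u|\leqslant1$, $\beta\geqslant0$ and $0\leqslant R\leqslant2$. Suppose that $y,\dot y,\ddot y,\eta$ have the same values at $T$ as on the extremal. Put
\[
h=|u-u^*|R,\qquad L=\int_0^T\big(|\psi|h+\mu\beta\big)\,dt .
\]
Then $\mathcal P\leqslant\mathcal P^*-L/2$.
\end{lemma}

\begin{proof}
a) We first obtain an exact formula for $\mathcal P-\mathcal P^*$. Put
\[
\Theta=\psi\ddot y-\xi\dot y+\dot\xi y+\nu(1+\eta).
\]
Note that $\psi y^{(3)}+|\psi|R=|\psi|(1-u^*u)R=|\psi|h$. From \eqref{red} and \eqref{co} we find
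\begin{align*}
\dot\Theta&=\psi y^{(3)}+|\psi|(R-|y|)+wvy+\nu\dot\eta\\
&=t^k\dot\eta+|\psi|h+\mu\beta-w(|y|-vy).
\end{align*}
We have $\Theta(0)=0$, and $\Theta(T)$ is the same for both trajectories. On the extremal only the first term of the last line is present, so $\Theta(T)=\mathcal P^*$. Therefore
\begin{equation}\label{id}
\mathcal P-\mathcal P^*=W-L,\qquad W=\int_0^Tw(|y|-vy)\,dt .
\end{equation}
It remains to prove that $W\leqslant L/2$.

b) Put $\Delta=y-y^*$ and $S=|\Delta|+|\dot\Delta|+|\ddot\Delta|+|\eta-\eta^*|$. Then $|R-R^*|\leqslant S$. From $\Delta^{(3)}=(u-u^*)R+u^*(R-R^*)$ we get $|\Delta^{(3)}|\leqslant h+S$, and so $|\dot S|\leqslant2S+h+\beta$. Since $S(T)=0$, it follows that $S(t)\leqslant K\int_t^T(h+\beta)\,ds$. Taylor's formula now gives
\begin{equation}\label{dev}
|\Delta(t)|\leqslant\frac12\int_t^T(s-t)^2(h+S)\,ds\leqslant K\int_t^T(s-t)^2(h+\beta)\,ds .
\end{equation}

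Let $g$ be the indicator function of the set where $vy<0$. Then $|y|-vy=2g(|\Delta|-|y^*|)\geqslant0$ almost everywhere. We use \eqref{wb}, \eqref{dev} and the inequality $\int_0^st^k(s-t)^2dt\leqslant2k^{-3}s^k$ to obtain
\begin{equation}\label{gain}
W\leqslant K\iint\limits_{0<t<s<T}t^k(s-t)^2g(t)h(s)\,ds\,dt-4\int_0^Tt^k|y^*|g\,dt+Kk^{-3}L .
\end{equation}

c) Extend $g$ and $h$ by zero for $t>T$. For integers $i<0$ put $r_i=e^{i/k}$ and
\[
G_i=r_i^{(k+4)/2}\int_i^{i+1}g\,d\theta,\qquad H_i=r_i^{(k+4)/2}\int_i^{i+1}h\,d\theta .
\]
Let $\|G\|_2$ and $\|H\|_2$ be the $\ell_2$ norms of these sequences. They are finite, since $0\leqslant g\leqslant1$ and $0\leqslant h\leqslant4$. For $i\leqslant\theta\leqslant i+1$ and $0\leqslant p\leqslant k+4$ one has $r_i^p\leqslant t^p\leqslant e^2r_i^p$.

Let $\varrho$ be one of the functions $\varrho_1$, $\varrho_2$. For large $k$ its zeros are more than $3$ apart. So for $0<\lambda<1$ the part of $[i,i+1]$ where $\varrho\leqslant\lambda$ has measure at most $2\lambda$. If $0\leqslant f\leqslant4$ and $\overline f=\int_i^{i+1}f\,d\theta$, this implies
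\[
\int_i^{i+1}f\varrho\,d\theta\geqslant\int_0^1\max\{0,\overline f-8\lambda\}\,d\lambda=\frac{\overline f^{\,2}}{16}.
\]
Together with \eqref{low} and $dt=t\,d\theta/k$ this gives
\begin{equation}\label{two}
\int_0^Tt^k|y^*|g\,dt\geqslant ck^{-2}\|G\|_2^2,\qquad L\geqslant ck^{-4}\|H\|_2^2 .
\end{equation}

Now let $t<s$, $t\in[r_i,r_ie^{1/k}]$ and $s\in[r_l,r_le^{1/k}]$. Then $s-t\leqslant s\ln(s/t)\leqslant s(l-i+1)/k$. Moreover,
\[
\frac{r_i^{k+1}r_l^3}{(r_ir_l)^{(k+4)/2}}=\Big(\frac{r_i}{r_l}\Big)^{(k-2)/2}\leqslant e^{-(l-i)/4}.
\]
By Young's inequality for convolutions, the double integral in \eqref{gain} does not exceed
\[
Kk^{-4}\sum_{l\geqslant i}(l-i+1)^2e^{-(l-i)/4}G_iH_l\leqslant Kk^{-4}\|G\|_2\|H\|_2 .
\]
Substitute this bound and \eqref{two} into \eqref{gain}, and maximize with respect to $\|G\|_2$:
\begin{align*}
W&\leqslant Kk^{-4}\|G\|_2\|H\|_2-ck^{-2}\|G\|_2^2+Kk^{-3}L\\
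&\leqslant Kk^{-6}\|H\|_2^2+Kk^{-3}L\leqslant Kk^{-2}L .
\end{align*}
The constant $K$ is absolute, so $W\leqslant L/2$ for large $k$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $n$ be sufficiently large, $m=2$ and $\overline a_1=\overline a_2=1$. Let $A$ be the matrix of the linear part of \eqref{ex} taken with the opposite sign. Then for every sufficiently small $T>0$ there is an initial point $x_0$ with the following properties.

{\rm a)} Among the solutions of \eqref{inc} with $x(0)=x_0$, exactly one solution $x^*$ maximizes $x_n(T)$.

{\rm b)} The coordinate $x_4^*$ changes sign infinitely many times, and $\dot x_1^*$ has infinitely many jumps of size at least $1$.

{\rm c)} There are $c_1,c_2>0$, depending on $n$ and $T$, such that the following holds for $0<\varepsilon<1$. If a solution starts from $x_0$ and $x_n(T)\geqslant x_n^*(T)-\varepsilon$, then $x_4$ changes sign at least $c_1\ln(1/\varepsilon)-c_2$ times.
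\end{theorem}

\begin{proof}
The substitution $t\mapsto T-t$ turns this inclusion into \eqref{ex}. So we work with \eqref{ex}, fix the state at $T$ and maximize $x_n(0)$. Take $k=n-5$ so large that all the lemmas apply. Consider the point
\[
\overline x=\Big(\frac13,\frac13,\frac16,0,\frac1{6(k+1)},\dots,\frac1{6(k+1)}\Big)'.
\]
At this point $\kappa=1/3$ and $|\overline x|=1$. It belongs to the open set
\[
\Omega=\{x:\ x_i>0\ \text{for}\ i\ne4,\quad 1/2<|x|<2\}.
\]

Let $x^*$ be the solution of \eqref{ex} with $x^*(0)=\overline x$ and the controls $u_1=u^*$, $u_2=1$. Put $x_0=x^*(T)$. Since $|\dot x|\leqslant M|x|$, for sufficiently small $T\leqslant t_0$ all solutions with $x(T)=x_0$ stay in $\Omega$ on $[0,T]$. They have $\kappa=1/3$ and hence satisfy \eqref{red}. In particular, $x^*$ corresponds to the extremal of Lemma~\ref{extremal}. By \eqref{pay} and Lemma~\ref{global},
\begin{equation}\label{def}
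x_n^*(0)-x_n(0)\geqslant\frac L{2\,k!}.
\end{equation}
If $L=0$, then $h=\beta=0$ almost everywhere. The controls then coincide with those of $x^*$, so $x=x^*$. This proves a).

Statement b) follows from the equalities $x_4^*=y^*$ and $\dot x_1^*=-|x^*|\sign\psi$, where $|x^*|>1/2$.

Let us prove c). The constants $K_1,K_2,K_3$ may depend on $k$. By \eqref{def}, $L\leqslant2\,k!\,\varepsilon$. Inequality \eqref{wb} gives $\int_t^T\beta\,ds\leqslant2t^{-k}L$. If $r_i\leqslant t\leqslant r_ie^{1/k}$, then the Cauchy inequality and \eqref{two} give
\[
\int_t^Th\,ds\leqslant\sum_{l\geqslant i}r_l^{-(k+4)/2}H_l\leqslant K_1t^{-k}\sqrt L .
\]
By \eqref{dev} we conclude that $|y(t)-y^*(t)|\leqslant K_2t^{-k}\sqrt\varepsilon$.

At the midpoints of the intervals $[t_j,t_{j-1}]\subset[0,T]$ the values of $y^*$ alternate in sign. There $|y^*|\geqslant ck^{-1}t^3$ and $t\geqslant5^{-j}t_0$. Hence $y$ has the sign of $y^*$ at the $j$-th midpoint whenever $5^{-j(k+3)}>K_3\sqrt\varepsilon$. Counting these $j$ proves c).
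\end{proof}

For the problem of section 3 this gives the converse of Corollary~\ref{cor:one}.

\begin{corollary}\label{cor:two}
Let $m\geqslant2$ and $a>0$, and let $n$ be sufficiently large. There is a problem \eqref{inc}, \eqref{bc}, \eqref{surf} with $\overline a_i=a$, one prescribed terminal coordinate and $\operatorname{rank}C=m$, which has exactly one solution. This solution has no finite sign pattern, and its derivative does not belong to $P_n[0,T]$. The infimum of functional \eqref{func} on $P_n[0,T]$ equals zero and is not attained.
\end{corollary}

\begin{proof}
Take the system of Theorem~\ref{th:main} in the dimension $n-m$, and prescribe the maximal value of its last coordinate at $T$. Add $m-2$ controlled coordinates with zero rows of $A$, and two uncontrolled coordinates with the equations $\dot x_i=-x_i$. Renumber the coordinates so that the controlled ones come first.

Let the $m$ new coordinates start from zero, and let \eqref{surf} require that they vanish. On this surface they do not contribute to $|x|$. So by Theorem~\ref{th:main} the problem has exactly one solution, and it has the stated properties. A linear change of time makes all the gain factors equal to $a$. The last assertion holds because $I$ is continuous on $L_n^2[0,T]$ and $P_n[0,T]$ is dense in this space.
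\end{proof}

\begin{remark}
The hypotheses of Theorems~5.1 and~6.1 of \citet{Fom22} both fail at this solution. The surface is degenerate, as Remark~\ref{r1} requires: two of its hyperplanes are invariant. It is nevertheless attracting, as that work assumes. Indeed, under the relay controls $-\alpha_i|x|\sign(C_ix)$, $\alpha_i>0$, with each new controlled coordinate serving as its own switching function, all the new coordinates tend to zero.
\end{remark}

\begin{remark}
The order of the bound in Theorem~\ref{th:main}, c) is exact. In the time of \eqref{ex}, follow $x^*$ on $[t_j,T]$ and use $u_1=u_2=1$ on $[0,t_j]$. The loss in $x_n(0)$ is $O(t_j)=O(2^{-j})$. On $[0,t_j]$ one has $y^{(3)}>0$, so the total number of sign changes of $y$ is at most $j+3$.
\end{remark}

\begin{remark}
The least number of controls for which the piecewise smooth class can lose a solution is thus equal to two. The dimension in Theorem~\ref{th:main} has not been estimated, and the initial point is obtained by a limit process rather than by a formula. It would be of interest to find the least dimension in which the phenomenon occurs. We also do not know whether, without state constraints, the switchings can be forced to accumulate inside the time interval.
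\end{remark}

\end{document}
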